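# Extremum seeking with polylogarithmically many needles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the scalar system $\dot x=F(x)u_1+u_2$ can locate the minimizer of $F$ with a dither composed of $N$ needles, i.e., $N$ constant pieces. The objective obeys known strong convexity and $\mathcal C^r$ bounds, $r\ge3$, on an interval around its minimizer that the state must not leave. Its optimal value is unknown, there is no noise, and the error is measured at the end of a period. For two-valued inputs with uniformly bounded state-transition matrix, the number of needles required for accuracy $\varepsilon$ has exact order $\varepsilon^{-2/(r-1)}$. Without the bound on the state-transition matrix, $\mathcal O(\log^{108}(1/\varepsilon))$ needles suffice, already for $r=3$, and order $\log(1/\varepsilon)$ are necessary. The construction uses no additional controller state.

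## 1 Introduction

One of the simplest extremum seeking schemes is

$$\dot x(t)=F(x(t))\,u_1(t)+u_2(t),\qquad x(0)=x_0, \tag{1}$$

where $F$ is unknown and the dither $(u_1,u_2)$ is fixed in advance. Suitable fast dithers make (1) follow a gradient flow [2], and the shape of the dither is known to affect the performance of extremum seeking [3]. Michalowsky and Ebenbauer [1] showed that two needles produce, to first order, a step along a weighted average of the gradient. For quadratic $F$, the fixed points of their iteration miss the minimizer, although the offset can be made small. They proposed the design of optimal dithers as a further goal. Their analysis was extended in [4].

In this paper we study how small the offset can be made with a given number of needles. Known designs with exponential convergence use the optimal value of $F$ [5], or a filter state together with a growing demodulation signal [6]. Decaying gains give asymptotic convergence [7], and averaging the iterates gives fast polynomial rates [8]. We know of no superpolynomial rate for (1) with bounded inputs and general strongly convex objectives of unknown optimal value.

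We make three contributions, for strongly convex objectives with known $\mathcal C^r$ bounds and for the state sampled once per period. First, we prove a lower bound on the error in terms of the number of needles and the size of the state-transition matrix. It is sharp for two-valued inputs when this matrix is bounded. Second, we construct a dither that reaches accuracy $\varepsilon$ with polylogarithmically many needles, in polylogarithmic time, for $\mathcal C^3$ objectives. It deliberately uses phases of gradient *ascent* to amplify small displacements, and thereby makes (1) execute a Newton-type iteration. Third, we extend this construction to several variables.

Our analysis borrows several ideas. Perturbation by a small bump is standard in lower bounds for noisy optimization [9], as is recursive cancellation in commutator formulas [10]. Conjugating small maps by a contraction to obtain translations comes from the theory of non-discrete groups of diffeomorphisms [11]. Compensating an unknown parameter by polynomial approximation comes from ensemble control [12]. Our recursion is in the spirit of Ben-Or and Cleve [13] and of the Solovay–Kitaev theorem [14], and the division-free Newton iteration is Ulm's [15]. The difficulty here is that a single short input must work for an infinite-dimensional family of systems, with only one real state available.

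Section 2 fixes the setting. Section 3 contains the main results, Section 4 an example, and Section 5 the conclusions. Two technical lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Fix $M\ge10$ and an integer $r\ge3$. Let $\mathcal F_r$ be the set of $F\in\mathcal C^r(\mathbb R)$ with a unique minimizer $x_F$ such that

$$F''\ge 1/M,\qquad |F^{(i)}|\le M\quad(0\le i\le r)\qquad\text{on } I=[x_F-2,x_F+2].$$

The positive constants $c,C$ may change from line to line. Unless stated otherwise, these constants, the symbol $\mathcal O$ and the word "bounded" refer to bounds depending only on $M$ and $r$.

### 2.2 Needle dithers and the variational equation

An *$N$-needle dither* is a $T$-periodic input that is constant on each of $N$ intervals partitioning $[0,T)$. Heights and widths are arbitrary. For instance, $k$ periods of the two-needle input of [1] count as $N=4k$. The dither is *admissible* if the solution of (1) stays in $I$ on $[0,T]$ whenever $F\in\mathcal F_r$ and $|x_0-x_F|\le1$.

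The variational equation along such a solution has the scalar state-transition matrix

$$\Phi(T,t)=\exp\int_t^T F'(x(s))u_1(s)\,ds .$$

The *error* and the *gain* of an admissible dither are

$$\delta=\sup_{F,x_0}|x(T)-x_F|,\qquad A=\sup_{F,x_0}\ \sup_{0\le t\le T}\Phi(T,t)\ \ge 1 .$$

If $\delta\le1$, then $|x(kT)-x_F|\le\delta$ for all $k\ge1$.

### 2.3 Words

In the scalar constructions we shift the coordinate so that $x_F=0$. Put $\alpha=M+1$. A dither is *binary* if $u_1\in\{\pm1\}$ and $u_2\in\{\pm\alpha\}$. Its pieces generate the flows $X^t,Y^t$, $t\in\mathbb R$, of

$$X=(\alpha+F)/\sqrt{2\alpha},\qquad Y=(\alpha-F)/\sqrt{2\alpha}.$$

A *word* is a finite composition of such *letters*, read from right to left. Its flow times never depend on $F$. It is *safe* on a set if all trajectories starting there stay in $I$. The inverse word retraces these trajectories and is therefore safe on the image.

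A word is *balanced* if its $X$-times and its $Y$-times each sum to zero. Both inputs then have zero mean. Since $\alpha\pm F\ge1$ on $I$, every admissible binary dither has $T\le4N$.

We have $X^t=\Psi^{-1}(\Psi+t)$ with $\Psi'=1/X$, and likewise for $Y$. Hence the flows are bounded in $\mathcal C^{r+1}$, jointly in $(t,x)$, as long as they stay in $I$. For fields $P,Q$ whose flows are jointly bounded in $\mathcal C^4$, Taylor expansion gives

$$\{P,Q\}_h:=Q^{-h}P^{-h}Q^hP^h=\mathrm{id}+h^2[P,Q]+\mathcal O(h^3)\quad\text{in }\mathcal C^1, \tag{2}$$

where $[P,Q]=PQ'-QP'$. Since $[X,Y]=-F'$, the loop $L_h=\{X,Y\}_h$ satisfies, on $[-\frac32,\frac32]$ and for small $h>0$,

$$L_h=\mathrm{id}-h^2F'+\mathcal O(h^3)\ \text{ in }\mathcal C^1,\qquad L_h''=\mathcal O(h^2),\qquad L_h'''=\mathcal O(h). \tag{3}$$

## 3 Main results

### 3.1 Lower bounds and dither signals with bounded gain

**Theorem 1.** Consider an admissible $N$-needle dither for which $u_2/u_1$ takes at most $m$ values on the pieces with $u_1\ne0$, where $1\le m\le N$. Then

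$$\delta\ \ge\ c\,\big(AN\log(1+2m)\big)^{-(r-1)/2}. \tag{4}$$

Moreover, $\delta\ge e^{-CN}$ regardless of the gain.

*Proof.* On a piece $i$ with $u_1\neq0$, write $\dot x=u_1(F(x)-q_i)$. We first choose an optimal value that is far from most of the $q_i$. The set

$$\Xi=\{\xi\in[0,1]:\ |\xi-q_i|\ge 1/(4m)\text{ for all }i\}$$

has measure at least $1/2$, and $\int_\Xi|\xi-q_i|^{-1}d\xi\le2\log(1+2m)$. Hence some $\xi\in\Xi$ satisfies

$$\sum_i|\xi-q_i|^{-1}\le4N\log(1+2m). \tag{5}$$

Fix a smooth $\psi$ supported in $(-1,1)$ with $\beta:=\psi'(0)>0$ and $|\psi^{(i)}|\le\frac12$ for $0\le i\le r$. For $\theta\in[0,1]$ put

$$F_\theta(x)=\xi+\tfrac12x^2-\theta h^r\psi(x/h),\qquad h^2=\frac{\beta}{24AN\log(1+2m)}\le\frac1{8m}.$$

These functions belong to $\mathcal F_r$, satisfy $\frac12\le F_\theta''\le\frac32$, and have their minimizers in $[-\frac12,\frac12]$. The minimizer of $F_0$ is $0$. That of $F_1$ is at least $\frac23\beta h^{r-1}$, because $F_1'(0)=-\beta h^{r-1}$.

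Let $x_\theta$ be the solution for $F_\theta$ starting at $0$. The variational equation gives

$$\partial_\theta x_\theta(T)=-h^r\int_0^T\Phi(T,t)\,u_1(t)\,\psi(x_\theta(t)/h)\,dt. \tag{6}$$

On $[-h,h]$ we have $|F_\theta-\xi|\le h^2$, so $|F_\theta-q_i|\ge|\xi-q_i|/2$. The solution is monotone on each piece. Thus the integral of $|u_1|$ over the part of piece $i$ spent in $[-h,h]$ is at most $4h/|\xi-q_i|$. By (5) and (6),

$$|x_1(T)-x_0(T)|\le8AN\log(1+2m)\,h^{r+1}=\tfrac13\beta h^{r-1}.$$

Therefore $2\delta\ge\frac13\beta h^{r-1}$, which is (4).

For the second claim, consider $F_\pm=\pm5+x^2/2\in\mathcal F_r$. Their ranges on $[-2,2]$ are at distance $8$. For each $i$, one of them therefore satisfies $|F_\pm-q_i|\ge4$ throughout $[-2,2]$. Admissibility forces $\int|u_1|\le1$ on piece $i$. Hence $A\le e^{MN}$, and (4) gives the claim. ∎

**Theorem 2.** For every $\varepsilon\in(0,\frac12]$ there is an admissible binary dither with zero mean such that $\delta\le\varepsilon$, $A\le2$ and $N\le C\varepsilon^{-2/(r-1)}$.

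*Proof.* For $i=3,\dots,r+1$ we construct a fixed product $R_h$ of loops $L_{jh}^{\pm1}$ such that

$$R_h=\mathrm{id}-qh^2F'+\mathcal O(h^3)\ \text{ in }\mathcal C^1,\qquad R_h(0)=\mathcal O(h^i),$$

with a constant $q>0$. For $i=3$ take $L_h$.

If $i\le r$, joint $\mathcal C^{r+1}$ regularity gives $R_h(0)=e(F)h^i+\mathcal O(h^{i+1})$ with $e(F)$ bounded. Since $R_h'=1+\mathcal O(h)$, every point of size $\mathcal O(h^i)$ is displaced by $e(F)h^i+\mathcal O(h^{i+1})$. Thus $R_{2h}^{-1}R_h^{2^i}$ has the required properties for $i+1$, with $q$ replaced by $(2^i-4)q$.

For the final word and all $h\le h_0$, with $h_0$ a small constant, we have on $[-1,1]$

$$0<R_h'\le1-ch^2,\qquad |R_h(x)|\le(1-ch^2)|x|+Ch^{r+1}.$$

This interval is invariant, and $\mathcal O(h^{-2})$ repetitions reduce $|x|$ to at most $2^{-r}|x|+Ch^{r-1}$. Do this for $h=h_0,h_0/2,\dots,h_*$. The final error is $\mathcal O(h_*^{r-1})$ and the total length is $\mathcal O(h_*^{-2})$.

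In $\Phi(T,t)$, the unfinished copy of $R_h$ contributes a factor $1+\mathcal O(h_0)\le2$, and each later copy contributes at most $1$. ∎

Binary dithers have $m\le2$. Under any fixed bound $A\le A_0$, $A_0\ge2$, the least number of needles in a binary dither therefore has exact order $\varepsilon^{-2/(r-1)}$. Arbitrary heights save at most a logarithmic factor.

**Remark 1.** Bounded gain is the usual situation in descent schemes. If a dither is a concatenation of cycles with non-expanding cycle maps and $\int|u_1|\le1$ on each cycle, then $A\le e^M$. For general bounded inputs, such as sinusoids, estimating (6) by $Ah^r\|u_1\|_{L^1(0,T)}$ and choosing $h$ accordingly gives $\delta\ge c(1+A\|u_1\|_{L^1(0,T)})^{-(r-1)}$. Bounded amplitude and bounded gain thus force polynomial time as well.

### 3.2 Dither signals composed of polylogarithmically many needles

Since $\mathcal F_r\subset\mathcal F_3$, we now take $r=3$.

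**Theorem 3.** For every $\varepsilon\in(0,\frac12]$ there is a binary dither with zero mean, admissible for $\mathcal F_3$, such that

$$\delta\le\varepsilon,\qquad N+T\le C\log^{108}(1/\varepsilon).$$

The proof represents a number $v(F)$, unknown to the designer, by a word that acts like the translation $\tau_v(z)=z+v$. The first lemma provides the coordinate $z$. When a word is written in this coordinate, only its initial and final states need to lie in the chart.

**Lemma 1.** There are an interval $J=[-\ell,\ell]\subset[-1,1]$, a balanced word $D$, an integer $\nu\ge1$ and a constant $c_0>0$, all independent of $F$, with the following properties. For each $F$ there is a coordinate $z=\kappa(x)$ on $J$, with $\kappa^{\pm1}$ bounded in $\mathcal C^4$ and $\kappa(J)\supset[-10,10]$, in which

$$D(z)=\rho z,\qquad 2\le1/\rho\le2+2^{-9}.$$

Here $\rho$ depends on $F$. Let $z_F=\rho^\nu\kappa(0)$, and let $\Omega$ be the $c_0$-neighborhood of the segment from $0$ to $z_F$. Then $\Omega\subset[-1,1]$. For $|t|\le c$ there are words $E_t,H_t,U_1,U_2,U_3$ of bounded length such that:

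* **(a)** $E_t(z)=z+t\,(1+\mathcal O(|z|+|t|))$ on $[-1,1]$.
* **(b)** On the $c_0$-neighborhood of $\Omega$, we have $H_t=\mathrm{id}-t^2g+\mathcal O(|t|^3)$ and $H_t'=1+\mathcal O(|t|)$. Both $H_t$ and $g$ are bounded in $\mathcal C^2$, and $c\le g(z)/(z-z_F)\le C$.
* **(c)** The $U_i$ do not depend on $t$, map $[-10,10]$ into $[-1,1]$, are bounded in $\mathcal C^3$ and have $U_i'\ge c$. The numbers $b_i=(1/U_i')'(0)$ satisfy $b_1^2+b_2^2+b_3^2\ge c$.

All these words are safe on the stated domains.

The proof is in Sections 6.1 and 6.2.

A *quantity* is a real function $v$ of $F$ with finite supremum norm. A *weight of order $n$* for $v$ is $s=\lambda(2\rho)^j$, where the integer $0\le j\le n$ and the real number $\lambda$ are independent of $F$, $|\lambda|\le1$, and $\sup_F|\lambda v|\le1$.

We say that $v$ *has cost $K$* if, for every $n\ge n_0$ and every such weight, there is a word $w$ with at most $Kn$ letters, safe on $[-5,5]$, such that

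$$|w(z)-z-sv|\le2^{-n}\qquad\text{for all }|z|\le5,\ F\in\mathcal F_3. \tag{7}$$

We call $w$ a *realization of order $n$*. The threshold $n_0$ is a large constant, fixed in the proof of Theorem 3. Notice that $v$ and $-v$ have the same cost.

**Lemma 2.** If $n_0$ is large enough, every constant in $[-1,1]$ has cost $K_0=\mathcal O(1)$.

The proof is in Section 6.3. We enlarge $K_0$ so that it also bounds the lengths of the words in Lemma 1. For small $t>0$ we will use the maps

$$V=\tau_{t^2}\qquad\text{and}\qquad V=\tau_{-v}H_t\tau_v\quad(v\in\Omega). \tag{8}$$

**Lemma 3.** Fix $C_1\ge1$, and let $n_0$ be large in terms of $C_1$ and $M$. Let $K\ge K_0$, and suppose that all quantities below are bounded by $C_1$.

* **(i)** Suppose that for every $t\in(0,1/C_1]$ there are quantities $v_1,v_2$ of cost $K$ and real numbers $|\lambda_i|\le C_1t^{-2}$, independent of $F$, with $|v-\lambda_1v_1-\lambda_2v_2|\le C_1t$. Then $v$ has cost $40K$.
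* **(ii)** Let $U$ be $U_i$, $V$ or $U_iV$, with $V$ from (8). If $y$ and the quantity $v$ in (8) have cost $K$, then $y/U'(0)$ has cost $40K$.

*Proof.* Let $s=\lambda(2\rho)^j$ be a weight of order $n$ for the quantity to be realized. We use $\frac14\le\rho\le\frac12$ throughout.

(i) Take $t=2^{-2n}$ and $k=6n$. Then

$$s\lambda_i\rho^k=\lambda\lambda_i2^{-k}(2\rho)^{j+k}$$

is a weight of order $14n$ for $v_i$, since $|\lambda\lambda_i2^{-k}|\le C_12^{-2n}$. Let $w_i$ be the corresponding realization. The word $D^{-k}w_2w_1D^k$ differs from $\tau_{sv}$ by at most

$$C_1t+2\cdot4^k2^{-14n}=(C_1+2)2^{-2n}\le2^{-n}.$$

Its length is at most $28Kn+12K_0n$. Both $w_i$ are applied inside $[-5,5]$, and the final expansion ends in $[-7,7]$, so the word is safe.

(ii) Take $k=2n$. Taylor expansion gives, for $|z|\le5$,

$$D^{-k}U^{-1}\tau_{s\rho^ky}\,UD^k(z)=z+\frac{sy}{U'(0)}+\mathcal O(\rho^k),$$

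with constants depending on $C_1$. The left side contains at most five translations, all applied in $[-2,2]$. Replace them by realizations of order $6n$, noting that $s\rho^k$ is a weight of this order for $y$.

The factors $U_i^{\pm1}$ and $H_t^{\pm1}$ have bounded Lipschitz constants and are applied at distance at least $c$ from the ends of their domains. The replacement therefore preserves safety and changes the result by $\mathcal O(4^k2^{-6n})$. The total error is $\mathcal O(2^{-2n})\le2^{-n}$, and the length is at most $30Kn+4K_0n+4K_0$. ∎

Part (i) includes fixed linear combinations of two quantities. The next lemma uses the nonlinearity of the $U_i$ to multiply. Put

$$G=(b_1^2+b_2^2+b_3^2)\,g .$$

**Lemma 4.** Let $y$ be bounded and $v\in\Omega$ for all $F$, and let $n_0$ be large in terms of these bounds. If $y$ and $v$ have cost $K\ge K_0$, then $yG(v)$ has cost $40^8K$.

*Proof.* The maps (8) satisfy $V(0)=t^2q+\mathcal O(t^3)$ and $V'(0)=1+\mathcal O(t)$, with $q=1$ and $q=-g(v)$, respectively. Expanding $1/U_i'$ at $0$ gives

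$$\frac1{t^2}\left(\frac{y}{(U_iV)'(0)}-\frac{y}{U_i'(0)V'(0)}\right)=y\,b_i\,q+\mathcal O(t).$$

By Lemma 3(ii), both terms in the bracket have cost $40^2K$. By Lemma 3(i), $yb_iq$ has cost $40^3K$. Using this first with $q=-g(v)$ and then with $q=1$ shows that $yb_i^2g(v)$ has cost $40^6K$. Two additions finish the proof. ∎

*Proof of Theorem 3.* On $\Omega$, the function $G$ is bounded in $\mathcal C^2$ and satisfies $c\le G(z)/(z-z_F)\le C$. We approximate its zero by Ulm's iteration

$$v_+=v-yG(v),\qquad y_+=2y-y^2G'(v_+). \tag{9}$$

*Convergence.* Let $g_0=G'(z_F)\in[c,C]$, $e=|v-z_F|$ and $f=|1-g_0y|$. If $f\le1$, then $0\le y\le2/g_0$. We have the identity

$$1-g_0y_+=(1-g_0y)^2+g_0y^2\big(G'(v_+)-g_0\big).$$

Together with Taylor's formula, it gives a constant $\Lambda\ge1$ such that, while the iterates lie in $\Omega$,

$$e_+\le(f+\Lambda e)e,\qquad f_+\le f^2+\Lambda e_+ .$$

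Hence $\omega=f+2\Lambda e$ satisfies $\omega_+\le f^2+3\Lambda e(f+\Lambda e)\le\omega^2$.

To initialize, fix a constant $\eta\in(0,1]$ with $\eta G(z)/(z-z_F)\le1$. The iteration $v\mapsto v-\eta G(v)$, started at $0$, stays between $0$ and $z_F$ and converges geometrically, uniformly in $F$. After a fixed number of these steps, the pair $(v,y)=(v,\eta)$ has $e\le c_0/2$ and $\omega\le1-c$. From then on we use (9). The error $e$ does not increase, so the iterates stay in $\Omega$, and $e\le2^{-n}$ after $\log_2n+\mathcal O(1)$ steps.

*Cost.* All iterates, and all intermediate quantities used below, are bounded independently of the number of steps. Thus a single $C_1$, and then a single $n_0$, serves for every application of Lemmas 3 and 4. The initialization has cost $\mathcal O(1)$.

Suppose that $v,y$ have cost $K$, and let $t$ be so small that $v_++ty\in\Omega$. We obtain the following costs in turn.

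| Quantity | Cost |
|---|---|
| $v_+$ | $40^{9}K$ |
| $v_++ty$ | $40^{10}K$ |
| $yG(v_++ty)$ and $yG(v_+)$ | $40^{18}K$ |
| $y^2G'(v_+)=t^{-1}\big(yG(v_++ty)-yG(v_+)\big)+\mathcal O(t)$ | $40^{19}K$ |
| $y_+$ | $40^{20}K$ |

Since $40^{20}<2^{107}$, there is a quantity $v$ of cost $\mathcal O(n^{107})$ with $|v-z_F|\le2^{-n}$. Its realization $w$ of order $n$ with weight $1$ has $\mathcal O(n^{108})$ letters.

*The dither.* Theorem 2 provides a fixed balanced word $B$ that safely maps the initial states $x_0\in[-1,1]$ into $J$. For large $n$, take

$$W=D^{-\nu}\,w\,D^n\,w^{-1}D^nB .$$

This word is balanced, which is the only purpose of the factor $w^{-1}$. After $D^nB$ we have $|z|\le1$. Since $w([-5,5])\supset[-1,1]$, the word $w^{-1}$ is safe there and ends in $[-5,5]$. After $wD^n$ the state is $z_F+\mathcal O(2^{-n})$. Finally, $D^{-\nu}$ takes it safely to $\kappa(0)+\mathcal O(2^{-n})$, that is, to $x=\mathcal O(2^{-n})$. Choose $n=\log_2(1/\varepsilon)+\mathcal O(1)$ and recall that $T\le4N$. ∎

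**Remark 2.** Concatenating the words for $\varepsilon=2^{-2^k}$, $k=0,1,\dots$, gives one non-periodic binary input and times $t_k\to\infty$ with $|x(t_k)-x_F|\le\exp(-c\,t_k^{1/108})$. This holds for all $F\in\mathcal F_3$ and $|x_0-x_F|\le1$.

**Remark 3.** By (4), every dither with the properties in Theorem 3 has $A\ge c\,\varepsilon^{-1}\log^{-108}(1/\varepsilon)$. Strong sensitivity to state disturbances is therefore unavoidable at this speed.

### 3.3 The multidimensional case

We now let $x,u_1,u_2\in\mathbb R^d$ in (1) and excite the coordinates in turn, as in [4]. Constants may also depend on $d$.

**Corollary 1.** Consider all $F\in\mathcal C^3(\mathbb R^d)$ whose Hessian eigenvalues lie in $[1/M,M]$ everywhere, with $\|\nabla^3F\|\le M$ and $|\min F|\le M$. For every $\varepsilon\in(0,\frac12]$ there is a bounded $N$-needle dither with zero mean and $N+T\le C\log^{109}(1/\varepsilon)$ such that $\|x_0-x_F\|\le1$ implies $\|x(t)-x_F\|\le C$ on $[0,T]$ and $\|x(T)-x_F\|\le\varepsilon$.

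*Proof.* Put $f=F-\min F$, so that $f(x_0)\le M/2$. If $f(x)\le M$, then $x$ and the minimizer on any line through $x$ both lie within $\sqrt2M$ of $x_F$. Hence, with $e_i$ the $i$-th unit vector, $\xi\mapsto F(x+3M\xi e_i)$ belongs to $\mathcal F_3$ for a larger constant $M$, and its minimizer lies in $[-1,1]$. The dither of Theorem 3, multiplied by $3Me_i$, therefore performs a line search with error $\sigma$ using $\mathcal O(\log^{108}(1/\sigma))$ needles.

Let $x^0,\dots,x^d$ be one sweep through the coordinates, $\hat x^i$ the exact line minimizers, and $\Delta_i=\|\hat x^i-x^{i-1}\|$. Then

$$f(x^i)\le f(x^{i-1})-\frac{\Delta_i^2}{2M}+\frac{M\sigma^2}2 .$$

Since $\partial_iF(\hat x^i)=0$, we also have

$$f(x^d)\le\tfrac M2\|\nabla F(x^d)\|^2\le C\Big(\sum_i\Delta_i^2+\sigma^2\Big).$$

Together these give $f(x^d)\le(1-c)f(x^0)+C\sigma^2$. For small $\sigma$, it follows that $f\le M/2$ after each sweep and $f\le M$ after each line search. Now take $\mathcal O(\log(1/\varepsilon))$ sweeps with $\sigma=c\varepsilon$. ∎

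## 4 Example

The following example shows that Theorem 1 needs the optimal value to be unknown. Restrict $\mathcal F_r$ to functions with $F(x_F)=0$, and again let $x_F=0$.

Apply $(u_1,u_2)=(0,-1)$ for one time unit, which moves $[-1,1]$ to $[-2,0]$. Then apply $(u_1,u_2)=(1,0)$ for time $s$. The state cannot cross the equilibrium $0$, and $\dot x=F(x)\ge x^2/(2M)$. Hence $|x(T)|\le2M/s$. Since $F'\le0$ during the second piece, the gain is $1$.

Thus two pieces give any accuracy when the optimal value is known. On the full class $\mathcal F_3$, binary dithers with bounded gain need order $1/\varepsilon$ pieces, and every admissible dither needs at least order $\log(1/\varepsilon)$.

## 5 Conclusions and outlook

For the classes $\mathcal F_r$, the least number $N(\varepsilon)$ of needles in an admissible dither with sampled error at most $\varepsilon$ satisfies

$$c\log(1/\varepsilon)\le N(\varepsilon)\le C\log^{108}(1/\varepsilon).$$

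For binary dithers with bounded gain, the exact order is $\varepsilon^{-2/(r-1)}$. The polynomial barrier is therefore caused by bounded gain, and it can be overcome without extra smoothness or controller memory.

The construction is an existence result. Its constants are very large, it assumes exact dynamics, and the state makes excursions between sampling times. We have not optimized the exponent $108$, and we do not know whether $\mathcal O(\log(1/\varepsilon))$ needles suffice. It also remains open whether polylogarithmically many needles can be combined with a gain polynomial in $1/\varepsilon$.

## 6 Appendix

### 6.1 A contraction whose rate is nearly independent of $F$

We construct $J$ and a balanced word $D$ that is safe on $J$, maps $J$ and $\frac12J$ into themselves, and satisfies

$$2\le1/D'\le2+2^{-9}\quad\text{on }J. \tag{10}$$

Let $a=F''(0)$, and fix a small absolute constant $\gamma>0$. The functions $\cosh(ia)$, $i=0,1,\dots$, span the polynomials in $\cosh a$. By the Weierstrass theorem there are finitely many real numbers $\beta_i$ with

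$$\Big|\sum_i2\beta_i\,a\cosh(ia)-1\Big|\le\gamma\qquad\text{for all }a\in[1/M,M]. \tag{11}$$

Take a small $h$ with $h^{-2}\in\mathbb N$, and put $\ell=h^{2/3}$, $B_i=L_h^{\,i/h^2}$ and $p_i=1/B_i'$. By (3), $|L_h(x)|\le(1-ch^2)|x|+Ch^3$ on $[-1,1]$. Hence $[-1,1]$ and $J$ are invariant, and $B_i(0)=\mathcal O(h)$. On $J$ we have

$$p_i=e^{ia}+\mathcal O(h^{2/3}),\qquad p_i'=\mathcal O(1),\qquad p_i''=\mathcal O(h^{-1}). \tag{12}$$

To see this, write $\log B_i'=\sum_{l<i/h^2}(\log L_h')\circ L_h^l$. Each term is $-h^2(a+\mathcal O(h^{2/3}))$. Its first derivative is $\mathcal O(h^2)$, by (3) and $0<(L_h^l)'\le1$. Applied to partial sums, this also gives $(L_h^l)''=\mathcal O(1)$. The second derivative of each term is therefore $\mathcal O(h)$. Summation gives (12).

The fields $X_i=p_i\,X\circ B_i$ and $Y_i=p_i\,Y\circ B_i$ have the words $B_i^{-1}X^tB_i$ and $B_i^{-1}Y^tB_i$ as their flows. Direct calculation gives

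$$Z_i:=[X_i,Y]+[X,Y_i]=-\Big(p_iF'+F'\circ B_i+p_i'\,(F\circ B_i-F)\Big).$$

Thus $Z_i(0)=\mathcal O(h)$. On $J$ we have $F'=\mathcal O(h^{2/3})$ and $F\circ B_i-F=\mathcal O(h^{4/3})$. Differentiating and using (12), we obtain

$$Z_i'=-a\,(e^{ia}+e^{-ia})+\mathcal O(h^{1/3}).$$

By (11), we can fix $h$ so small that $Z=\sum_i\beta_iZ_i$ satisfies $|Z(0)|\le\ell/8$ and $|Z'+1|\le2\gamma$ on $J$.

The $B_i$ are now fixed words, so the flows of $X_i,Y_i$ are safe and jointly bounded in $\mathcal C^4$ near $J$ for small times. By (2), the balanced word

$$S_\sigma=\prod_i\{\beta_iX_i,Y\}_\sigma\,\{\beta_iX,Y_i\}_\sigma$$

equals $\mathrm{id}+\sigma^2Z+\mathcal O(\sigma^3)$ in $\mathcal C^1(J)$. For small $\sigma$ it is safe on $J$ and satisfies

$$|S_\sigma'-(1-\sigma^2)|\le3\gamma\sigma^2,\qquad |S_\sigma(x)|\le(1-\tfrac12\sigma^2)|x|+\tfrac14\sigma^2\ell .$$

In particular, it preserves $J$ and $\frac12J$. Let $D=S_\sigma^{\,q}$ with $q=\lceil\sigma^{-2}\log(2+2^{-10})\rceil$. For a sufficiently small fixed $\sigma$, the value $-\log D'$ lies between $(1\pm4\gamma)\log(2+2^{-10})$. This gives (10) if $\gamma$ was chosen small enough.

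### 6.2 Proof of Lemma 1

Let $\bar x\in\frac12J$ be the fixed point of $D$, and let $\rho=D'(\bar x)$. We use the classical Koenigs linearization. With a constant $\Gamma$, define

$$\kappa(\bar x)=0,\qquad \log\kappa'(x)=\log\frac{\Gamma}{X(\bar x)}+\sum_{l\ge0}\log\frac{D'(D^lx)}{\rho}.$$

The word $D$ is bounded in $\mathcal C^4$. By (10) and the chain rule, $D^l-\bar x$ and its first three derivatives are $\mathcal O(2^{-l})$. The series therefore converges in $\mathcal C^3$ with a uniform bound, so $\kappa^{\pm1}$ are bounded in $\mathcal C^4$. Shifting the summation index gives $\kappa\circ D=\rho\kappa$.

Choose $\Gamma$ so large that $\kappa(J)\supset[-10,10]$, and then $\nu$ so that $2^{-\nu}|\kappa|\le\frac12$ on $J$. Let $\tilde X,\tilde Y$ denote the fields in the coordinate $z$, and put

$$\tilde g=-[\tilde X,\tilde Y]=(\kappa'F')\circ\kappa^{-1}.$$

(a) Since $\tilde X(0)=\Gamma$, we can take $E_t=X^{t/\Gamma}$.

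(b) Both $\bar x$ and $0$ lie in $\frac12J$. Hence the interval $\rho^\nu\kappa(\frac34J)\subset[-\frac12,\frac12]$ contains the $2c_0$-neighborhood of the segment from $0$ to $z_F$, for a constant $c_0>0$. On this interval take $H_t=D^\nu L_tD^{-\nu}$ and $g(z)=\rho^\nu\tilde g(\rho^{-\nu}z)$. The claims follow from (3) and $1/M\le F'(x)/x\le M$.

(c) We have $\tilde g'=\tilde Y\tilde X''-\tilde X\tilde Y''$ and $\tilde g'(\kappa(0))=F''(0)\ge1/M$. Hence $|\tilde X''|+|\tilde Y''|\ge c$ on a neighborhood of $\kappa(0)$ of constant size, which we take inside $\kappa(\frac12J)$. By Theorem 2, a fixed word $B$ safely maps $\kappa(J)$ into this neighborhood. Put

$$U_1=D^\nu B,\qquad U_2=D^\nu X^{t_0}B,\qquad U_3=D^\nu Y^{t_0}B .$$

In the coordinate $z$, the chain rule gives

$$\frac{U_2''(0)}{U_2'(0)}-\frac{U_1''(0)}{U_1'(0)}=B'(0)\Big(t_0\tilde X''(B(0))+\mathcal O(t_0^2)\Big),$$

and the same holds with $U_3$ and $\tilde Y$. For a small fixed $t_0>0$, at least one of these two differences has modulus at least $c$. Since $b_i=-U_i''(0)/U_i'(0)^2$, we obtain $\sum_ib_i^2\ge c$. The remaining claims hold by the choice of $\nu$ and because the $U_i$ are fixed safe words. ∎

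### 6.3 Proof of Lemma 2

It suffices to treat the constant $1$. Put $\theta=1/(2\rho)\in[1,1+2^{-10}]$, so that the weight is $s=\lambda\theta^{-j}$ with $j\le n$. Let $k=31n$, and let $P$ be the Taylor polynomial of degree $n$ of $\theta^{-(k+j)}$ at $1$.

On the complex circle $|\theta-1|=1/64$, this function has modulus at most $(63/64)^{-32n}\le2^n$. By Cauchy's estimate, its $l$-th Taylor coefficient has modulus at most $2^n64^l$. Since $\theta^k\le2^n$ on the real range of $\theta$,

$$|\lambda\theta^kP(\theta)-s|\le4^n\sum_{l>n}16^{-l}\le4^{-n}.$$

Expand $\lambda\theta^kP(\theta)=\sum_{i=k}^{k+n}a_i\rho^{-i}$. The coefficients $a_i$ do not depend on $F$, and

$$\sum_i|a_i|\rho^{-i}\le4^n\sum_{l\le n}\big(64(\theta+1)\big)^l\le2^{10n}. \tag{13}$$

In particular, $|a_i|\le2^{-21n}$. Consider the word

$$w=D^{-k}E_{a_k}D^{-1}E_{a_{k+1}}\cdots D^{-1}E_{a_{k+n}}D^{k+n},$$

which has $\mathcal O(n)$ letters.

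When $E_{a_i}$ is applied, write the state as $\rho^i\zeta$. Initially $\zeta=z\in[-5,5]$, and the factors $D^{-1}$ leave $\zeta$ unchanged. As long as $|\zeta|\le2^{10n+2}$, the state is $\mathcal O(2^{-21n})$. By Lemma 1(a), $E_{a_i}$ then changes $\zeta$ by

$$a_i\rho^{-i}\big(1+\mathcal O(2^{-21n})\big).$$

By (13), the bound on $\zeta$ persists for $n\ge n_0$. Summing these increments gives

$$w(z)=z+s+\mathcal O(4^{-n})+\mathcal O(2^{-11n}),$$

which implies (7). Every $E_{a_i}$ is applied in $[-1,1]$ and the final expansion ends in $[-7,7]$, so $w$ is safe. ∎
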